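# Global convergence criteria for regular conjugate gradient formulas under exact, Armijo and weak Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which conjugate gradient parameters give $\liminf\|g_k\|=0$ for every function with a bounded level set and a Lipschitz gradient. We treat all *regular* formulas: the locally Lipschitz functions of the lengths of the last two gradients and their angle that reproduce the linear conjugate gradient method. They are used in the spectral iteration, which is the classical iteration when the search is exact. With the standard Armijo or weak Wolfe search, convergence holds if and only if $|\beta_k|\le\beta_k^{\rm FR}$. With the first local minimizer, it holds if and only if this bound holds or the formula is nonnegative and less than one at equal gradients. With global line minimization we find a third sufficient condition. For formulas that are nonnegative at obtuse angles, the three conditions are then exhaustive, apart from an equality case that cannot occur for nonnegative formulas. All counterexamples have at most twelve variables.

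**MSC:** 90C30 • 65K05

**Keywords:** Conjugate gradient method • Exact line search • Armijo line search • Global convergence

## 1. Introduction

We study the minimization of a continuously differentiable, possibly nonconvex function $f:\mathbb R^n\to\mathbb R$. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1}$$

where $d_0=-g_0$ and, classically, $d_k=-g_k+\beta_kd_{k-1}$. The best known parameters are those of Fletcher–Reeves [1] and Polak–Ribière–Polyak [2]:

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^\top(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$

Let $\varphi(\alpha)=f(x_k+\alpha d_k)$, $0<\rho<1$ and $0<\delta<\sigma<1$. We consider four rules for $\alpha_k$, and call the last two *exact*.

- **AR** (standard Armijo): the largest of $1,\rho,\rho^2,\dots$ with $\varphi(\alpha)\le\varphi(0)+\delta\alpha\varphi'(0)$.
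- **WW** (weak Wolfe): any $\alpha>0$ satisfying this inequality and $\varphi'(\alpha)\ge\sigma\varphi'(0)$.
- **FM**: the first positive local minimizer of $\varphi$.
- **GM**: a global minimizer of $\varphi$ on $[0,\infty)$.

Two mechanisms for global convergence are classical. The first underlies the results of Zoutendijk [3] and Al-Baali [4] on FR, which Gilbert and Nocedal [5] extended to $|\beta_k|\le\beta_k^{\rm FR}$. The second, also from [5], applies to nonnegative parameters that become small after a short step. On the negative side, Powell [6] showed that PRP can cycle with FM. Further examples in [5, 7, 8] concern particular methods or show that particular hypotheses cannot be dropped. They do not decide whether a given new formula converges.

Many formulas have therefore been analyzed one at a time. Starting from the Wei–Yao–Liu (WYL) parameter [9], Sun [10] introduced

$$\beta_k^{\rm MPRP}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\max\{g_k^\top g_{k-1},0\}}{\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|^2},\qquad\mu\ge0,$$

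and used it in the spectral direction (see also [11, 12])

$$d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^\top}{\|g_k\|^2}.\tag{2}$$

Sun proved convergence with AR and WW from the bound $0\le\beta_k\le\beta_k^{\rm FR}$.

Since (2) is a descent direction for every $\beta_k$, one can ask for *all* convergent formulas. We do this for the regular formulas of Definition 2.1, on functions with a bounded level set and a Lipschitz gradient. The answer depends on the search.

- With AR or WW, only the first mechanism works (Theorem 4.1).
- With FM, exactly the two classical mechanisms work (Theorem 4.2). Every other regular formula has a counterexample of the kind Powell found for PRP.
- With GM there is a third mechanism (Theorem 3.1). For formulas that are nonnegative at obtuse angles there is no fourth, apart from an equality case that we leave open (Theorem 4.3).

Section 2 describes the method and the three conditions. Section 3 proves sufficiency, Section 4 proves necessity, and Section 5 treats particular formulas.

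## 2. Motivation and the general spectral method

Let $G_k=\|g_k\|$, and let $\theta_k\in[0,\pi]$ be the angle between $g_{k-1}$ and $g_k$. After division by $\beta_k^{\rm FR}$, the PRP, WYL and MPRP ($\mu=0$) parameters become

$$1-(G_{k-1}/G_k)\cos\theta_k,\qquad 1-\cos\theta_k,\qquad 1-\max\{\cos\theta_k,0\}.$$

Each equals one at a right angle, so each gives the linear conjugate gradient method on convex quadratics with exact steps. This suggests the following class.

**Definition 2.1.** A formula is *regular* if

$$\beta_k=w_k\beta_k^{\rm FR},\qquad w_k=w(G_{k-1},G_k,\theta_k),\tag{3}$$

where the *weight* $w$ is locally Lipschitz on $(0,\infty)^2\times[0,\pi]$ and $w(a,a',\pi/2)=1$ for all $a,a'$.

We also write $w(b,b')$ for the weight of a pair of nonzero vectors. All formulas below are regular.

**Spectral method**

Step 0. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

Step 1. Stop if $g_k=0$.

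Step 2. If $k\ge1$, compute $d_k$ from (2) and (3). Find $\alpha_k$ by the chosen search.

Step 3. Apply (1), increase $k$ by one and return to Step 1.

**Remark 2.1.** With an exact search, $g_k^\top d_{k-1}=0$, so (2) is the classical direction. Moreover $d_{k-1}^\top(g_k-g_{k-1})=-g_{k-1}^\top d_{k-1}=G_{k-1}^2$. Our results for exact searches therefore cover the Hestenes–Stiefel, Liu–Storey, Dai–Yuan and conjugate descent methods, and all three methods of [10].

The three conditions are:

- **(C1)** $|w|\le1$ everywhere.
- **(C2)** $w\ge0$ everywhere, and $w(a,a,0)<1$ for all $a$.
- **(C3)** $w\le1$ for $\theta\le\pi/2$, and $w(a,a',\theta)\,w(a',a'',\theta')>-1$ whenever $w(a,a',\theta)<0$.

We normalize the directions by

$$p_k=d_k/G_k^2,\qquad T_k=\|p_k\|,\qquad u_k=p_k/T_k,\qquad h_k=\|x_{k+1}-x_k\|.$$

Then $g_k^\top p_k=-1$, and (2) becomes

$$p_k=w_kP_kp_{k-1}-g_k/G_k^2.\tag{4}$$

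The two terms are orthogonal, so

$$T_k^2\le w_k^2T_{k-1}^2+G_k^{-2}.\tag{5}$$

Define $\psi_k\in(0,\pi/2]$ by $\sin\psi_k=1/(G_kT_k)$. Whenever $g_k\perp p_{k-1}$, we have

$$u_k=\operatorname{sgn}(w_k)\cos\psi_k\,u_{k-1}-\sin\psi_k\,g_k/G_k,\qquad T_k\cos\psi_k=|w_k|T_{k-1}.\tag{6}$$

## 3. Global convergence

**Assumption A.** The set $L_0=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is $L$-Lipschitz on a neighborhood of $L_0$.

Let $\gamma$ bound $\|g\|$ on $L_0$. The method is *globally convergent* with a given search if, in every dimension and for all $f,x_0$ satisfying Assumption A, every infinite sequence it generates has $\liminf G_k=0$. The letters $c,C$ denote positive constants.

**Lemma 3.1.** Under Assumption A, each of the four searches gives

$$\sum_kT_k^{-2}<\infty.\tag{7}$$

If the search is exact and $\inf G_k>0$, then

$$\sum_{j\le k}h_j\le C(\sqrt k+N_k)\qquad(k\ge1),\tag{8}$$

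where $N_k$ counts the negative weights among $w_1,\dots,w_k$.

*Proof.* Inequality (7) is Zoutendijk's condition. Enlarge $L$ so that the Lipschitz bound holds within distance $\gamma/L$ of $L_0$. At distance $s\le1/(LT_k)$ along $u_k$, the slope of $f$ is at most $Ls-1/T_k$. Hence an exact step lowers $f$ by at least $1/(2LT_k^2)$.

A WW step has $h_k\ge(1-\sigma)/(LT_k)$. An AR step has $h_k=G_k^2T_k\ge1/T_k$ or $h_k\ge\rho(1-\delta)/(LT_k)$. Both lower $f$ by at least $\delta h_k/T_k$. Summation gives (7).

For (8), sum $h_j=u_j^\top(x_{j+1}-x_j)$ by parts. The iterates are bounded, so

$$\sum_{j\le k}h_j\le C+C\sum_{j=1}^k\|u_j-u_{j-1}\|.$$

By (6), a term with $w_j\ge0$ is at most $C/T_j$, and any other term is at most 2. Finally, $\sum_{j\le k}1/T_j=O(\sqrt k)$ by (7) and the Cauchy–Schwarz inequality. □

The next lemma is the source of the third mechanism: after a nonnegative weight, global minimization almost excludes an obtuse angle.

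**Lemma 3.2.** Suppose that Assumption A holds, the search is GM and $\inf G_k>0$. For large $k$, if $w_k\ge0$, then $\theta_{k+1}\le\pi/2+Ch_k/T_k$.

*Proof.* The point

$$y=x_k+\alpha_k\beta_kd_{k-1}=x_{k+1}+\alpha_kg_k$$

lies on the previous search ray, so $f(y)\ge f_k\ge f_{k+1}$. Since $\alpha_k=h_k/(G_k^2T_k)\to0$, for large $k$ we also have

$$f(y)\le f_{k+1}+\alpha_kg_{k+1}^\top g_k+L\alpha_k^2G_k^2/2.$$

Thus $g_{k+1}^\top g_k\ge-Lh_k/(2T_k)$, which gives the claim. □

**Theorem 3.1.** The method is globally convergent with all four searches under (C1), with FM and GM under (C2), and with GM under (C3).

The first two assertions are essentially known [5, 10], and are proved here for completeness.

*Proof.* Suppose that $G_k\ge\varepsilon>0$ for all $k$. By (7), $T_k\to\infty$, and it is enough for a contradiction to show that $T_k=O(\sqrt k)$.

Under (C1), this follows from (5).

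Under (C2), compactness and the Lipschitz property give $q\in(0,1)$ with $w_{k+1}\le q+Ch_k\le qe^{Ch_k/q}$. Since $\sum\psi_k^2<\infty$, (6) and (8) give $T_k\le Cq^ke^{C\sqrt k}\to0$.

Under (C3), the choice $\theta'=\pi/2$ shows that $w>-1$. By compactness and (6), there is $q<1$ such that, for large $k$,

$$w_k<0\ \Rightarrow\ T_k\le qT_{k-1},\qquad w_k<0\le w_{k+1}\ \Rightarrow\ T_{k+1}\le qT_{k-1}.$$

If $w_k,w_{k+1}\ge0$, Lemma 3.2 and (C3) give $w_{k+1}\le1+Ch_k/T_k$. Then (6) yields

$$T_{k+1}\le T_k+Ch_k+C/T_{k+1}.$$

Group each negative weight with its successor if that successor is nonnegative, and leave all other weights single. Given $M$, every sufficiently late group containing a negative weight lowers $T$ by at least $M$, because $T_k\to\infty$. Summing and using (8), we obtain

$$T_k\le C_M+C(\sqrt k+N_k)-MN_k,$$

with $C$ independent of $M$. Take $M=C$. □

## 4. Necessity of the conditions

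Recursion (4) involves only the gradients. We may therefore choose the gradients first, the steps second and the function last. Iterates approaching a segment go back to Powell [6]. Polygonal limit sets and Whitney's extension theorem were used for BFGS by Mascarenhas [13, 14]. Here the constructions must work for an unspecified formula.

A *run* is a sequence satisfying (1) and (4), with any $p_0$ such that $g_0^\top p_0=-1$. We require $x_k$, $G_k$ and $1/G_k$ to be bounded. A *straight move with target $b$* is the choice

$$g_k=b-(b^\top u_{k-1})u_{k-1},$$

for which (6) holds.

### 4.1. Interpolation

For bounded data $f(x),g(x)$ on a bounded set $E$, put $A_x(y)=f(x)+g(x)^\top(y-x)$. Whitney's condition is

$$\|g(x)-g(y)\|\le C\|x-y\|,\qquad |f(y)-A_x(y)|\le C\|x-y\|^2\qquad(x,y\in E).\tag{W}$$

**Lemma 4.1.** If (W) holds, then for every $K>0$ the data extend to a coercive function with Lipschitz gradient such that

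$$f(y)\ge\inf_{x\in E}\{A_x(y)+K\|y-x\|^2\}\quad\text{for all }y.$$

*Proof.* Extend the data to $\bar E$ by continuity. Whitney's theorem [15, Ch. VI, Thm. 4] gives a bounded extension with Lipschitz gradient. By [15, Ch. VI, Thm. 2], there is a function $\Delta\asymp\operatorname{dist}(\cdot,E)$, smooth off $\bar E$, whose $j$th derivatives are $O(\Delta^{1-j})$. Thus $\Delta^2$ has a Lipschitz gradient and vanishes to first order on $\bar E$. Add a large multiple of $\Delta^2$, and apply Taylor's inequality at a point of $\bar E$ nearest to $y$. □

For GM we need, for some $K$,

$$A_{x_j}(y)+K\|y-x_j\|^2\ge f_{k+1}\quad\text{for all }j,k\text{ and }y=x_k+su_k,\ s\ge0.\tag{M}$$

Both (W) and (M) hold automatically, with large constants, for pairs whose distance is bounded below.

We use two kinds of data. *Path data* are defined on the polygonal path through the iterates: $g$ is affine on each segment, and $f$ is the integral of $g^\top dx$, normalized to tend to zero. *Point data* are defined at the iterates by $f_k=c_0\sum_{j\ge k}\psi_j^2$.

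**Lemma 4.2.** Consider a run with $g_k\perp p_{k-1}$ for all $k\ge1$.

(a) If its path data satisfy (W) and some linear function is strictly monotone along the path, its steps are FM steps of a coercive function with Lipschitz gradient.

(b) If strictly decreasing, bounded values $f_k$ satisfy (W) and (M), the same holds for GM.

(c) If its steps are FM or GM steps of such a function and some $w_k$ is positive, the method is not globally convergent with that search.

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and zero on $[1,\infty)$.

(a) Apply Lemma 4.1, and let $L$ be the resulting Lipschitz constant. The slope on segment $k$ rises linearly from $-1/T_k$ to zero. To make its endpoint a strict local minimizer on the line, add

$$L\,\chi(\|x-x_{k+1}\|/r_k)\max\{u_k^\top(x-x_{k+1}),0\}^2.$$

For small $r_k$, the supports are disjoint, each meets only segments $k$ and $k+1$, and the slope on the latter stays negative. The added gradients are uniformly Lipschitz and vanish at the iterates.

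(b) Apply Lemma 4.1 with $K+1$. On ray $k$ we get $f\ge f_{k+1}+\operatorname{dist}(\cdot,E)^2$, so $x_{k+1}$ is the unique global minimizer.

(c) After discarding initial iterates, $w_1>0$. We must arrange a steepest descent start. Put $g_0'=-p_0/(w_1T_0^2)$ and add

$$\chi(\|x-x_0\|/r)(g_0'-g_0)^\top(x-x_0).$$

The new initial normalized direction is $w_1p_0$. The new first weight is one, since $g_0'\perp g_1$. Hence $p_1$ is unchanged.

For small $r$, both functions exceed $f_1$ on the modified ball. All GM steps and all later FM steps are therefore preserved. For the first FM step, choose $\chi$ with $\sup|s\chi'(s)|$ small. The slope in the ball is then close to a convex combination of the negative numbers $g_0^\top u_0$ and $g_0'^\top u_0$. □

**Lemma 4.3.** Suppose that on a stretch of a run

$$g_k\perp p_{k-1},\quad w_k>0,\quad \varepsilon\le G_k\le\gamma,\quad\|g_{k+1}-g_k\|\le Mh_k,\quad\sum\psi_k\le\kappa_0\le1.$$

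Then the path data satisfy (W) on that stretch. If also $g_i^\top g_j\ge c_1>0$ throughout, and $\kappa_0$ is small in terms of $c_1,\gamma$, then the point data with small $c_0$ satisfy (W) and (M) there. All constants depend only on $\varepsilon,\gamma,M,c_1$.

*Proof.* Any two directions make an angle of at most 1, so path length is at most twice distance. The first claim follows from

$$f(y)-A_x(y)=\int_x^y(g(\xi)-g(x))^\top d\xi.$$

Next, $1/T_k=(g_{k+1}-g_k)^\top u_k\le Mh_k$, so $\psi_k\le Ch_k$. Let $\ell$ be the path length between $x_i$ and $x_j$. For each segment $l$ between them, $|g_j^\top u_l|=|(g_j-g_{l+1})^\top u_l|\le M\ell$. Thus $g_j^\top(x_i-x_j)$ and $f_i-f_j$ are $O(\ell^2)$, proving (W) for the point data.

Condition (M) is immediate for $j=k+1$. For $j\le k$, the same estimates give

$$g_j^\top(y-x_j)\ge-C\|y-x_j\|^2-s/T_k.$$

This suffices, because $s/T_k\le c_0\psi_k^2+Cs^2/c_0$, $s\le2\|y-x_j\|$ and $f_j-f_{k+1}\ge c_0\psi_k^2$.

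Let $j\ge k+2$. Put $\kappa_i=\psi_{k+1}+\dots+\psi_i$ and $\kappa=\kappa_{j-1}$. If $y^*$ is the projection of $x_j$ on search line $k$, then (6) gives

$$y^*-x_j=\sum_{i=k+1}^{j-1}h_i\big((u_i^\top u_k)u_k-u_i\big)=\sum_{i=k+1}^{j-1}h_i\Big(\sum_{l=k+1}^i\psi_l\frac{g_l}{G_l}+O(\kappa_i^2)\Big).$$

For small $\kappa_0$ it follows that $g_j^\top(y^*-x_j)\ge 2c\sum_i\psi_i\kappa_i\ge c\kappa^2$. Also $|g_j^\top u_k|=|g_j^\top(u_k-u_{j-1})|\le\gamma\kappa$. Therefore

$$g_j^\top(y-x_j)\ge c\kappa^2-\gamma\kappa\|y-x_j\|\ge c\kappa^2/2-K\|y-x_j\|^2.$$

Since $f_{k+1}-f_j\le c_0\kappa^2$, it remains to take $c_0\le c/2$. □

### 4.2. Runs around a polygon

Write $\mathbb R^5=\Pi\oplus V\oplus\mathbb Re$ orthogonally, where $\Pi,V$ are planes and $e$ is a unit vector. We call $e^\top x$ the *height* of $x$. For $N\ge6$ and $\phi=2\pi/N$, define in $\Pi$

$$v_m=(\cos m\phi,\sin m\phi),\qquad\nu_m=(\sin m\phi,-\cos m\phi).$$

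For $\lambda\in[0.9,1)$, let $\hat v_m$ be the unit vector along $v_m-\lambda^me$.

Our runs consist of blocks $m\ge m_0$, with $m_0$ large. Block $m$ begins with a *turn*, which changes the incoming direction $u=\hat v_{m-1}+O(1/T)$ into $\hat v_m+O(1/T)$. It ends with a *leg*, a fixed number of straight moves with targets in $V\oplus\mathbb R\nu_m$. These targets are orthogonal to $\hat v_m$. By (6), the direction on the leg remains $\pm\hat v_m+O(1/T)$, and the gradients are within $O(1/T)$ of their targets.

We start from $p=T\hat v_{m_0-1}$ and $g=b-\hat v_{m_0-1}/T$, where $b$ is the last target of leg $m_0-1$ and $T=\lambda^{-2m_0}$. Each block will multiply $T$ by at least $\lambda^{-2}$. By induction, $1/T=O(\lambda^{2m})$ on block $m$. Implied constants do not depend on $m$ or $m_0$.

Each run will follow an $N$-periodic model in $\Pi\oplus V$, in this sense. On block $m$, the values of $f$ and the position errors in $\Pi\oplus V$ are $O(\lambda^{2m})$. The heights and the gradient errors are $O(\lambda^m)$.

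Let $x,x'$ lie in blocks whose smaller index is $l$. Call them *twins* if their model points and model gradients agree up to $O(\lambda^{2l})$. Then $g(x')^\top(x'-x)=O(\lambda^{2l})$, and hence

$$\|x-x'\|+\|g(x)-g(x')\|=O(\lambda^l),\qquad A_x(y)-A_{x'}(y)=O(\lambda^{2l}+\lambda^l\|y-x\|).\tag{9}$$

**Lemma 4.4.** If (C1) fails, the method is globally convergent with neither AR nor WW.

*Proof.* *Gradients.* Fix $a,a'$ such that $|w(a,a',\theta)|>1$ for some $\theta$. By continuity, for every large even $q$ there is $\theta$ with $|w(a,a',\theta)|^q=2/\rho$. For all but finitely many $q$,

$$|w(a,a',\theta)|(a'/a)^2\notin\rho^{\mathbb Z}.\tag{10}$$

Fix such a $q$. Take as targets $q$ pairs in $V$ with these lengths and this angle, joining consecutive pairs at right angles. The product of their weights is $2/\rho$.

Let $N=6$ and $\lambda^2>\rho$. The turn consists of one iterate. Its gradient is the unit vector $g\in\operatorname{span}\{u,\hat v_m\}$ with $g\perp\hat v_m$ and $g^\top u>0$. Then $g=\nu_m+O(\lambda^m)$, and its $V$-component is $O(1/T)$. The two adjacent weights are therefore $1+O(1/T)$. The projection in (4) maps $u$ to $(\frac12+O(\lambda^{2m}))\hat v_m$.

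Thus a block multiplies $T$ by $\rho^{-1}(1+O(\lambda^{2m}))$. Number its iterates $i=0,\dots,2q$. There are constants $D_i>0$ with

$$\|d_k\|=D_i\rho^{-m}(1+O(\lambda^{2m})).$$

*Steps.* Choose $\bar h_i\in D_i\rho^{\mathbb Z}$ and put $\alpha_k=\rho^m\bar h_i/D_i$. For large $m$ this is a positive integer power of $\rho$. Along a side, the model positions are $t_0=0$ and $t_{i+1}=t_i\pm\bar h_i$, with the sign of the direction of travel.

The set $\Omega=\bigcup_iD_i\rho^{\mathbb Z}$ is discrete in $(0,\infty)$. Taking $\bar h_0\gg\bar h_1\gg\cdots$, we ensure that $|t_j-t_i|\notin\Omega\cup\{0\}$ for $|j-i|\ge2$.

The model corners form a regular hexagon of side $H=t_{2q+1}$. Every other model point is close to a corner and lies on exactly one extended side. The position errors have geometric tails, so after a translation the run follows this model. Iterate $i$ of block $m$ has height

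$$\lambda^m\big(H/(1-\lambda)-t_i\big)+O(\lambda^{2m}),$$

with a positive leading coefficient. Discard enough initial blocks. Distinct iterates with the same model point are then at least $c\lambda^l$ apart.

*Function.* Set $f_k=\sum_{j\ge k}h_j/T_j$. By (9), condition (W) holds. Moreover,

$$f_{k+1}=f_k+\alpha_kg_k^\top d_k,\qquad g_{k+1}^\top d_k\ge0,$$

so every step satisfies WW and passes the Armijo test.

The larger Armijo trials correspond to $t_i\pm\rho^{-j}\bar h_i$ with $j\ge1$. None is a model point. Indeed, by the choice of the $\bar h_i$, the only candidate is $t_{i-1}$. It lies ahead only after a negative weight, and then (10) excludes it. The actual trials therefore stay a fixed distance from all iterates, after discarding further blocks if necessary.

Call the first retained iterate $x_1$, and put

$$p_0=P_1p_1,\qquad g_0=-p_0/\|p_0\|^2,\qquad x_0=x_1+g_0,\qquad f_0=f_1+\|g_0\|^2.$$

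The unit steepest descent step is acceptable and reproduces $p_1$. Since $\|x_0-x_1\|=O(\lambda^{2m})$, the point $x_0$ is isolated from the other iterates, and (W) persists. Lemma 4.1 with large $K$ gives a function that rejects every larger trial. □

**Lemma 4.5.** Suppose that $w(a,a,0)\ge1$ for some $a$, and $w(b_1,b_2)>1$ for some vectors $b_1,b_2$. Then the method is not globally convergent with FM. If $b_1^\top b_2\ge0$, it is not globally convergent with GM either.

*Proof.* Suppose that $G_k=a$, $g_k\perp u_{k-1}$ and $w_k>0$. By (6), $u_k$ results from rotating $u_{k-1}$ through $\psi_k$ in the plane of $u_{k-1}$ and $g_k$. A *bending move* takes $h_k=\psi_k$ and obtains $g_{k+1}$ from $g_k$ by the same rotation. It gives

$$g_{k+1}\perp u_k,\qquad w_{k+1}=w(a,a,\psi_k),\qquad\|g_{k+1}-g_k\|\le ah_k.$$

If $w(a,a,0)>1$, start with large $T$ and make only bending moves. Then $T_k$ grows geometrically and $\sum\psi_k$ is as small as we wish. Lemmas 4.3 and 4.2 prove both claims.

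Now let $w(a,a,0)=1$, and place $b_1,b_2$ in $V$.

*The run.* Begin turn $m$ with the gradient of length $a$ in $\operatorname{span}\{u,\hat v_m\}$ that is orthogonal to $u$ and has negative inner product with $\hat v_m$. Make bending moves until the direction first reaches or passes $\hat v_m$. During these moves $|\log(T_{k+1}/T_k)|\le C\psi_k$. Hence $T$ changes by a bounded factor, and the turn ends after finitely many moves.

Then take three steps of length one. The two intermediate iterates have targets $b_1+\eta\nu_m$ and $b_2+\eta\nu_m$. A block multiplies $T$ by at least

$$(w(b_1,b_2)-C\eta)e^{-C\phi}-o(1),$$

where $C$ is independent of $\eta,N$, and $o(1)$ refers to $m_0\to\infty$. Choose $\eta>0$ small, then $N$ large, then $\lambda$ close to one, so that this exceeds $\lambda^{-2}$.

On two consecutive blocks, $\sum\psi_k\le2\phi+o(1)$. If $b_1^\top b_2\ge0$, all gradient inner products there are at least $\frac12\min\{a,\eta\}^2$. For large $N$, Lemma 4.3 therefore applies uniformly to any two consecutive blocks.

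Since $h_k=\psi_k$, a turn is within $O(1/T)$ of an arc of a unit circle, and its gradients are within $O(1/T)$ of $a$ times the outer normal. The initial tangent and normal equal $v_{m-1}$ and $\nu_{m-1}$, with errors $O(\lambda^m)$ along $e$ and $O(\lambda^{2m})$ otherwise. The angle of the arc is $\phi+O(\lambda^{2m})$.

After a translation, the run thus follows a closed convex curve $\Gamma\subset\Pi$. It has $N$ blocks, each an arc followed by a segment of length 3. The height decreases strictly along the path, and leg $m$ lowers it by $(3+o(1))\lambda^m$. Both kinds of data have values $O(\lambda^{2m})$ on block $m$.

*Condition (W).* Let $x,y$ lie in blocks $m,m'>m_0$ with $|m-m'|\ge2$, and put $l=\min\{m,m'\}$. Their heights give $\|x-y\|\ge c\lambda^l$. Unless $m-m'\equiv0,\pm1\pmod N$, their distance is bounded below. Otherwise $x$ has a twin $x'$ in block $m'$ or an adjacent block. For point data this uses the $O(1/T)$ spacing of the iterates on a turn. By (9),

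$$\|x-x'\|+\|g(x)-g(x')\|=O(\|y-x\|),\qquad A_x(y)-A_{x'}(y)=O(\|y-x\|^2).\tag{11}$$

So (W) for $x',y$ implies (W) for $x,y$.

*Condition (M).* Keep $x,m,m'$ as above, but let $y=x_k+su_k$ with $x_k$ in block $m'$. A forward tangent ray of $\Gamma$ meets $\Gamma$ only in its own closed block, and within distance 3 of its origin. By compactness, $\|y-x\|$ is bounded below unless $s\le4$ and $m-m'\equiv0,\pm1\pmod N$.

In that remaining case, $y$ is lower than $x_k$ by at most $5\lambda^{m'-1}$. If $m>m'$, at least three full legs intervene, so $x$ is lower than $x_k$ by more than $6\lambda^{m'-1}$. If $m<m'$, then $x$ is higher than $x_k$ by at least $c\lambda^m$. In both cases $\|y-x\|\ge c\lambda^l$. Hence (11) holds, and transfers (M) from $x'$ to $x$ with a larger $K$.

Discard block $m_0$ and apply Lemma 4.2. □

### 4.3. Runs along a line

A negative weight reverses the direction of travel. The iterates can then pass repeatedly near one segment, and the function values on different passes are coupled to first order. We reduce this coupling to finitely many inequalities.

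Write $x=(t,z)\in\mathbb R\times Z$. A *cycle* consists of $Q$-periodic *nodes* $t_j$, distinct within a period, and $Q$-periodic vectors $\bar g_j\in Z\setminus\{0\}$. With $\tau_0>0$ and $\tau_j=w(\bar g_{j-1},\bar g_j)\tau_{j-1}$, we require that:

- exactly two weights per period are negative;
- $\tau_{j+Q}=\Lambda^2\tau_j$ for some $\Lambda>1$;
- $t_{j+1}-t_j$ has the sign of $\tau_j$.

Each period thus has one pass to the right and one to the left, between two *ends*. Define

$$z_k(t)=\sum_{j>k}\frac{t-t_j}{\|\bar g_j\|^2\tau_j}\,\bar g_j,\qquad Y_{kj}=\bar g_j^\top z_k(t_j),\qquad\bar f_j=Y_{jj}=Y_{j-1,j}.\tag{12}$$

Note that $z_{k+Q}=\Lambda^{-2}z_k$.

The cycle has *type GM* if all $\bar f_j>0$, and $Y_{kj}>\bar f_{k+1}$ whenever $(t_j-t_k)\tau_k\ge0$ and $t_j\ne t_{k+1}$.

It has *type FM* if the following hold.

- (F1) For each $k$, the values $Y_{kj}$ at the nodes from $t_k$ to $t_{k+1}$ decrease strictly in the order of travel.
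- (F2) At each $t$ strictly between the ends, the vectors $z_k(t)$ of the two passes are linearly independent. At an end $t_j$, the vectors $z_j(t_j)$ and $\bar g_j$ are independent.

Both types persist under small periodic changes of the $\bar g_j$. For (F2) near an end $t_j$, this follows because $z_{j-1}(t)-z_j(t)$ is a nonzero multiple of $(t-t_j)\bar g_j$.

**Lemma 4.6.** If a cycle of type FM or GM exists, the method is not globally convergent with that search.

*Proof.* Let $e$ be the unit vector of the $t$-axis. Start from $p_0=Te$ and $g_0=\bar g_0-e/T$ with large $T$, and make straight moves with targets $\bar g_k$. By (6) and induction, $T_k$ grows geometrically from period to period. The vectors $\operatorname{sgn}(\tau_k)u_k$ converge, with error $O(1/T_k)$, to some $e'=e+O(1/T)$.

Take $e'$ as the new $t$-axis, and replace the targets by their projections on its orthogonal complement. For large $T$, this preserves the type of the cycle.

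Now $g_k=(0,\bar g_k)+O(1/T_k)$, and the weights also have errors $O(1/T_k)$. Hence $T_k/|\tau_k|$ converges to a positive limit, with error $O(1/T_k)$. Rescale $\tau_0$ to make the limit one, and put $\omega_k=1/|\tau_k|$. By (4), the slopes $dz/dt$ of the search lines tend to zero and have increments

$$-\bar g_k/(\|\bar g_k\|^2\tau_k)+O(\omega_k^2).$$

Choose the steps so that $x_k$ has first coordinate $t_k$, and translate so that its second component tends to zero. Search line $k$ is then the graph of an affine function

$$\hat z_k=z_k+O(\omega_k^2),$$

where the error refers to the coefficients. For either type, $\|\hat z_k(t_k)\|\asymp\omega_k$. We retain only large $k$.

*Type GM.* Set $f_k=\bar f_k$. These values decrease strictly, by the case $j=k$ of the definition. Two iterates $k<j$ at the same node have distance of order $\omega_k$. Their gradients differ by $O(\omega_k)$, and their Taylor remainders are $O(\omega_k^2)$ by (12). This proves (W).

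For (M), we may assume that $\|y-x_j\|$ is small, so that the node $t_j$ lies on ray $k$. Then $\omega_j\le C(\|y-x_j\|+\omega_k)$, and (12) gives

$$A_{x_j}(y)=Y_{kj}+O(\|y-x_j\|^2+\omega_k^2).$$

If $t_j\ne t_{k+1}$, then $Y_{kj}-f_{k+1}\ge c\omega_k$. If $t_j=t_{k+1}$ but $j\ne k+1$, then $Y_{kj}=f_{k+1}$ and $\|y-x_j\|\ge c\omega_k$. If $j=k+1$, then $A_{x_j}(y)=f_{k+1}$. Thus (M) holds, and Lemma 4.2 applies.

*Type FM.* We first find a smooth $H:\mathbb R\to Z$ with $H(t_j)=\bar g_j$ and the following property. Each $\varphi_k(t)=H(t)^\top z_k(t)$ has negative slope in the direction of travel from $t_k$ until $t_{k+1}$, where $\varphi_k'=0<\varphi_k''$.

Near a node $t_j$, take $H$ quadratic. By (F2), we can choose $H'(t_j)$ so that $\varphi_{j-1}'(t_j)=0$ and, unless $t_j$ is an end, the opposite pass has negative slope. Choose $H''(t_j)$ so that $\varphi_{j-1}''(t_j)>0$. By (12), $\varphi_j'(t_j)=-1/\tau_j$, which has the required sign.

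Between neighboring nodes, (F1) lets us extend both functions $\varphi_k$ smoothly with nonvanishing derivative. By (F2), the two equations $H^\top z_k=\varphi_k$ have a smooth solution agreeing with $H$ near the nodes. Periodicity takes care of all other passes.

Let $F(t,z)=H(t)^\top z$ and $R_k=g_k-\nabla F(x_k)$. The $Z$-component of $R_k$ is $O(\omega_k)$. Its $t$-component is $O(\omega_k^2)$, because $g_k\perp(1,\hat z_{k-1}')$ and $\varphi_{k-1}'(t_k)=0$. With the cutoff $\chi$ used earlier, put

$$f(x)=F(x)+\sum_k\chi\Big(\frac{|t-t_k|}{c}\Big)\chi\Big(\frac{\|z-\hat z_k(t_k)\|}{c\,\omega_k}\Big)R_k^\top(x-x_k).$$

For small $c$ the supports are disjoint. In the variables $(t,z/\omega_k)$, term $k$ is $O(\omega_k^2)$ in $C^2$. Hence the terms have uniformly bounded Hessians, $\nabla f$ is locally Lipschitz, and $\nabla f(x_k)=g_k$.

By (F2), $\|z\|\asymp\omega_k$ on segment $k$, so it meets only supports with $\omega_j\asymp\omega_k$. Along this segment $f=\varphi_k+O(\omega_k^2)$ in $C^2$, and the derivative vanishes exactly at its endpoint. There are only finitely many functions $\varphi_k/\omega_k$. For large $k$ the endpoint is therefore the first stationary point and a strict local minimizer.

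Modify $f$ outside a large ball to make it coercive with Lipschitz gradient, and apply Lemma 4.2(c). □

**Lemma 4.7.** (a) If $w$ takes a negative value and (C1) fails, there is a cycle of type FM with $\dim Z=7$.

(b) Suppose that $w(a,a',\theta)<0$ with $\theta<\pi/2$. Suppose also that either $w>1$ at some angle below $\pi/2$, or $w(a,a',\theta)w(a',a'',\theta')<-1$ for some $a'',\theta'$. Then there is a cycle of type GM with $\dim Z=11$.

*Proof.* A *cluster* consists of nonzero vectors $b_1,\dots,b_P$ in a Euclidean space $U$, distinct positions $s_j$, and real levels $q_j$. Put

$$\tau_1=1,\qquad\tau_j=w(b_{j-1},b_j)\tau_{j-1},\qquad c_j=1/(\|b_j\|^2\tau_j).$$

We require an index $r$ such that $\tau_j>0$ for $j<r$ and $\tau_j<0$ for $j\ge r$. The $s_j$ must increase up to $j=r$ and decrease afterwards. Finally, we require

$$\tau_P<-1,\qquad|c_P|>\sum_{j<P}|c_j|.\tag{13}$$

For $0\le k\le P$ and $1\le j\le P$, define

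$$W_{kj}=\sum_{k<i<j}(s_j-s_i)c_ib_i^\top b_j-\sum_{j<i\le k}(s_j-s_i)c_ib_i^\top b_j.$$

*Joining two copies of a cluster.* Let $Z=U\oplus U\oplus\mathbb R$, $Q=2P$, $\tau_0=1$, and

$$\bar g_j=(b_j,0,\eta_j),\quad\bar g_{P+j}=(0,b_j,\eta_j),\quad t_j=1+\ell s_j,\quad t_{P+j}=-t_j.$$

As the $\eta_j$ tend to zero, the weights between the copies tend to one. So for small $\eta_j$ and small $\ell>0$ this is a cycle. Its quantities $\tau_j,c_j,W_{kj}$, computed from the $\bar g_j$, are arbitrarily close to those of the cluster, and we use the same letters. With $\Lambda=-\tau_P$, (12) gives

$$Y_{kj}=\bar f_j+\ell W_{kj},\qquad Y_{k+P,j+P}=Y_{kj}/\Lambda.$$

At $\ell=0$, summing a geometric series gives

$$\bar f_j=-\frac{2\Lambda}{\Lambda^2-1}\,\eta_j\sum_{i=1}^Pc_i\eta_i.$$

Fix a small $\eta_P=\eta>0$. When all $\eta_j=\eta$, these values equal a common $\bar f$, which is positive by (13). Nearby, $\bar f_j-\bar f_P$ has the sign of $\eta_j-\eta$.

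We use the Poincaré–Miranda theorem: a continuous map on a box has a zero if each component has opposite signs on the corresponding opposite faces. For small $\ell$, it gives $\eta_1,\dots,\eta_{P-1}$ with $\bar f_j-\bar f_P=\ell(q_j-q_P)$, and with $\eta_j\to\eta$ as $\ell\to0$. Thus

$$Y_{kj}=\bar f_P+\ell(q_j+W_{kj}-q_P).\tag{14}$$

Taking first $\eta$ and then $\ell$ small, we obtain three properties.

1. Every strict inequality between the cluster's numbers $q_j+W_{kj}$ holds between the corresponding $Y_{kj}$.
2. These $Y_{kj}$ are close to $\bar f$, and exceed those of the next copy, which are close to $\bar f/\Lambda$.
3. We have $Y_{k,P+j}>\bar f_{k+1}$ for $r\le k<P$ and $1\le j\le P$.

For the third property, the limit of $Y_{k,P+j}$ as $\ell\to0$ is $\bar f/\Lambda+2\eta^2\sum_{k<i\le P}|c_i|$. By (13),

$$\bar f-\bar f/\Lambda=\frac{2\eta^2|\sum_ic_i|}{\Lambda+1}<2\eta^2|c_P|.$$

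*Proof of (a).* Let $U=V\oplus\mathbb R\xi$, with $V$ a plane and $\xi$ a unit normal. In $V$, list some pairs of weight greater than one, possibly none, followed by one pair of negative weight. Join consecutive pairs at right angles. The hypotheses allow the resulting $b_1,\dots,b_r$ to have $\tau_r<-1$.

Add $\varepsilon_1\xi$ to $b_1,\dots,b_{r-1}$. Put $P=r+1$ and

$$b_P=\varepsilon_2(\xi+\varepsilon_3b_r),\qquad s_j=j\ \ (j\le r),\qquad s_P=r-\tfrac12.$$

Choose $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ sufficiently small, in this order. The last weight is close to one, (13) holds, and

$$|c_Pb_P^\top\xi|>\sum_{j<P}|c_jb_j^\top\xi|.\tag{15}$$

For $j<r$, put $B_j=-W_{Pj}$. At $\varepsilon_3=0$,

$$B_j=\frac{(s_P-s_j)\varepsilon_1}{\varepsilon_2|\tau_P|}+O(1)\qquad(\varepsilon_2\to0).$$

Also $B_P:=W_{r-1,P}=\frac12|c_r|b_r^\top b_P$ is positive and small. Hence $B_1>\dots>B_{r-1}>B_P>0$.

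Take $q_j=B_j/2$ for $j<r$, $q_r=0$ and $q_P=-B_P/2$. In the order of travel, the numbers $2(q_j+W_{kj})$ are

$$B_1,\dots,B_{r-1},\ B_P,\ 0,\ -B_P,\ -B_{r-1},\dots,-B_1.$$

Properties 1 and 2 give (F1).

For (F2), symmetry lets us assume $t\ge0$. The two passes adjoining the right end differ by

$$\sum_{1\le j\le P,\ t_j>t}(t-t_j)c_j\bar g_j.$$

This vector has no component in the second copy of $U$. For $t_P\le t<t_r$ it is a nonzero multiple of $\bar g_r$. For $t<t_P$ its $\xi$-component is nonzero by (15), since $b_r\perp\xi$. Each pass, however, has a nonzero component in the second copy of $U$, again by (15) for small $\ell$. This proves independence, including the condition at the end.

*Proof of (b).* Let $U=\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R\xi$. For $b_2,\dots,b_r$, list some pairs with angle below $\pi/2$ and weight greater than one, possibly none, followed by the given negative pair. Place the pairs alternately in the nonnegative quadrants of the two planes. Append

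$$b_{r+1}=a''\big(\cos\theta'\,b_r/\|b_r\|-\sin\theta'\,\xi\big).$$

Under either hypothesis we can make the last weight positive and the product of all weights less than $-1$. Under the first, use enough pairs and take $\theta'$ near $\pi/2$. By continuity we may assume $\theta'\notin\{0,\pi/2,\pi\}$. There is then a unit vector $\xi'\perp b_{r+1}$ with $\xi^\top\xi'<0$.

Put $b_1=\varepsilon_1\xi$, $P=r+2$ and $b_P=\varepsilon_2\xi'$. Both new weights equal one. For small $\varepsilon_1$, the vector $S=\sum_{i\le r}c_ib_i=\xi/\varepsilon_1+O(1)$ satisfies

$$S^\top b_{r+1}<0,\qquad S^\top b_P<0.$$

Choose $\varepsilon_2$ so that (13) holds. Then perturb the vectors slightly so that, in addition, $b_i^\top b_j>0$ for all $i,j\le r$ and $b_{r+1}^\top b_P>0$. Set

$$s_j=j\varepsilon_3\ \ (j\le r),\qquad s_{r+1}=-1,\qquad s_P=-2.$$

By properties 1–3, it remains to arrange $q_j+W_{kj}>q_{k+1}$ for $0\le k<P$ and each node $j\ne k+1$ of the cluster on ray $k$. Ray 0 is the incoming ray and contains all these nodes. The cases are:

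- $j=k$, which requires $q_k>q_{k+1}$.
- $k+1<j\le r$, or $(k,j)=(r,P)$. Here $W_{kj}>0$.
- $k=0$ and $j\in\{r+1,P\}$. As $\varepsilon_3\to0$, $W_{0j}$ tends to $-S^\top b_{r+1}>0$ or to $-2S^\top b_P+W_{rP}>0$, respectively.
- $k=r$ and $j<r$. Here $W_{rj}\to0$ as $\varepsilon_3\to0$.

Fix $D>0$ below both limits in the third case. Choose $\varepsilon_3$ so that $W_{0,r+1},W_{0P}>D>|W_{rj}|$ for all $j<r$. Take the $q_j$ strictly decreasing, sufficiently close to $D$ for $j\le r$ and to zero for $j>r$. All the inequalities then hold. □

### 4.4. The characterizations

**Theorem 4.1.** For any fixed line search constants, the spectral method with a regular formula is globally convergent with AR if and only if (C1) holds. The same is true for WW.

*Proof.* Combine Theorem 3.1 and Lemma 4.4. □

**Theorem 4.2.** A regular formula is globally convergent with FM if and only if (C1) or (C2) holds.

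*Proof.* Sufficiency is in Theorem 3.1. Suppose that both conditions fail. If $w$ takes a negative value, apply Lemmas 4.7(a) and 4.6. Otherwise $w>1$ somewhere and $w(a,a,0)\ge1$ for some $a$, so Lemma 4.5 applies. □

**Theorem 4.3.** A regular formula satisfying (C1), (C2) or (C3) is globally convergent with GM. Conversely, suppose that a regular formula is globally convergent with GM and that $w\ge0$ for $\theta\ge\pi/2$. Then it satisfies (C2), or it satisfies (C3) with $>-1$ replaced by $\ge-1$. In particular, a nonnegative regular formula is globally convergent with GM if and only if (C2) or (C3) holds.

*Proof.* Sufficiency is in Theorem 3.1. Suppose that (C2) and the weakened (C3) both fail. If $w$ takes negative values, they occur at angles below $\pi/2$, and Lemmas 4.7(b) and 4.6 apply. Otherwise $w(a,a,0)\ge1$ for some $a$, and $w>1$ at some angle below $\pi/2$. Then Lemma 4.5 applies. □

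The counterexamples for these three theorems have at most 5, 8 and 12 variables, respectively. Adding squares of further variables shows that the same criteria hold in each fixed dimension $n\ge12$.

## 5. Results for particular formulas

Each entry of Table 1 follows by inspecting the weight. For $c_1\ge0$ and $c_2\ge1$, the *clipped* formula is

$$\beta_k=\max\{-c_1\beta_k^{\rm FR},\ \min\{\beta_k^{\rm PRP},c_2\beta_k^{\rm FR}\}\}.$$

The case $c_1=c_2=1$ is the hybrid of [5], which satisfies (C1). In general the clipped weight is at most one for $\theta\le\pi/2$ and positive at obtuse angles. When $c_1>0$, the least product in (C3) is $-c_1c_2$.

**Table 1.** Global convergence of (1)–(2).

| Formula | AR, WW | FM | GM |
|---|---|---|---|
| FR; MPRP with $\mu=0$ | yes | yes | yes |
| WYL; $\max\{\beta^{\rm PRP},0\}$ | no | yes | yes |
| $\max\{\beta^{\rm PRP},\beta^{\rm FR}\}$ | no | no | yes |
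| Clipped, with $c_1>0$, $c_2>1$, $c_1c_2<1$ | no | no | yes |
| Clipped, with $c_1c_2>1$ | no | no | no |
| $(1-\vartheta)\beta^{\rm FR}+\vartheta\beta^{\rm PRP}$, fixed $0<\vartheta\le1$ | no | no | no |

The first two rows show that the truncation in [10] is needed: with the unmodified WYL parameter, the spectral method can fail under both searches used there. The last row shows that any fixed positive share of PRP destroys the convergence guarantee of FR.

We have not settled GM in the equality case of (C3), for example when $c_1c_2=1<c_2$. Nor do we have a converse under GM for formulas that are negative at some obtuse angle. Formulas that depend on $\|d_{k-1}\|$, or on $g_k^\top d_{k-1}$ under an inexact search, lie outside the classification.
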